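# One-Layer Transformers Mislearn Gradient Descent from Correct Chains of Thought with Mixed Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on chains of thought (CoT) can teach a shallow transformer an iterative algorithm. Huang, Wang and Lee proved this for in-context weight prediction: a one-layer linear transformer trained on $k$ steps of gradient descent (GD) learns to run GD, with error exponentially small in $k$. All of their chains use one step size. We ask what is learned when the step size varies between chains, each of which remains correct.

We characterize the global minimizers of the CoT loss over all weights, and we find the limit of gradient flow from the original initialization. In both cases the relative error has an explicit leading term of order $1/k$. In the original scaling this reverses the known separation: the loss after gradient flow is $\Theta(\log^3 d)$ times that of the best transformer without CoT. For every sufficiently narrow mixture, the global minimizers also diverge doubly exponentially when run beyond a constant multiple of the training length. The multiple stays bounded as the mixture narrows, and is about $1.58$ for step sizes near $0.4$. Under gradient flow, exponential accuracy returns if the step size is redrawn at every step or if the final answer is weighted heavily.

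## 1 Introduction

Language models are often taught to reason by next-token prediction on worked solutions. Huang, Wang and Lee [1] analyzed this process for linear regression in dimension $d$ with $n$ in-context examples. Without CoT, a one-layer linear transformer can take only one GD step and has loss of order $d^2/n$. When trained on GD trajectories of length $k=\Theta(\log d)$, it reaches loss $1/\mathrm{poly}(d)$, and it can be run for more steps than it saw in training.

These trajectories come from a single teacher with a single step size. Worked solutions in practice have many authors, who advance at different speeds. The simplest model of this is to draw a step size for each chain. Every chain still converges exponentially, and each teacher alone is learnable by [1]. The student need not imitate all of them, since GD with any of their step sizes solves the task. **Does it still learn a solver?**

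We show that it does not, and we compute what it learns instead.

- **Global minimizers.** For every non-degenerate mixture, all global minimizers generate by the same rule, which attends to earlier thoughts (Theorem 3.1). We compute its error as a function of the inference length (Theorem 3.2). Under a condition that holds for all narrow mixtures, the relative error at the training length is of order $1/k$, and generation explodes at an explicit multiple of that length (Theorem 3.3).
- **Gradient dynamics.** From the initialization of [1], gradient flow converges for any random step-size schedule. The limit runs GD toward a rescaled answer (Theorem 4.1). The rescaling is nonzero for every non-degenerate mixture and every monotone non-constant schedule. Two changes to training restore exponential accuracy (Corollary 4.1).

**Outline.** Section 2 gives the setting. Section 3 treats global minimizers and Section 4 treats gradient flow. Complete proofs are in the appendices.

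### 1.1 Related works

**In-context weight prediction.** Global minimizers of linear attention without CoT were identified in [2, 3]. Following [1], Li et al. [4] prove stable inference for linear and quadratic tasks. Cai and Cao [5] show that a second training stage on true answers produces heavy-ball acceleration, using positional encodings and a frozen block. These analyses of CoT training use one teacher step size.

Failure of long inference has been traced to task mismatch [6] and to a finite supply of chains [7]. The model in [7] is closest to ours, but has one step size and masks earlier thoughts. Our failure occurs in distribution, with infinite data and exact optimization.

**Learning from several teachers.** Joshi et al. [8] pose the general problem of learning from heterogeneous correct traces and prove cryptographic hardness results. The obstruction here is different, because the objective itself prefers a model that fails.

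It is well known that imitation errors compound [9], and that imitators can exploit the teacher's past actions [10, 11]. Our results give an exactly solved instance of these effects in a transformer.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Constants may depend on the law of the step sizes, which is fixed as $d\to\infty$.

### 2.1 Task and architecture

We use the model of [1]. Draw $w^*,x_1,\dots,x_n$ independently from $\mathcal N(0,I_d)$. Put $X=[x_1,\dots,x_n]$, $y=w^{*\top}X$ and $S=XX^\top/n$. A chain $w_0=0,w_1,\dots,w_i$ is presented as $Z_i$, and the next token is predicted by $f$:

$$
Z_i=\begin{bmatrix}X&0&\cdots&0\\ y&0&\cdots&0\\ 0&w_0&\cdots&w_i\\ 0&1&\cdots&1\end{bmatrix},
\qquad f(Z)=Z_{[:,-1]}+\frac1nVZZ^\top WZ_{[:,-1]}.
$$

Here $Z_{[:,-1]}$ is the last column. The matrices $V,W\in\mathbb R^{(2d+2)\times(2d+2)}$ are split into blocks of sizes $(d,1,d,1)$.

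At inference, each output token is appended to the input. Let $\hat w_t$ be the third block of the $t$-th generated token. The other blocks remain $(0,0,1)$ for all trained models below, so the evaluation loss is
$$\mathcal L^{\rm Eval}_t=\tfrac12\mathbb E|\hat w_t-w^*|^2 .$$

**Assumption 2.1 (Scaling).** As $d\to\infty$, we have $k\to\infty$ and $\gamma:=d/n\to0$, with $k$ and $1/\gamma$ at most polylogarithmic in $d$.

This assumption is in force throughout, and $d$ is sufficiently large. It includes the *original scaling* $n=\Theta(d\log^5d)$, $k=\Theta(\log d)$. By [1, Theorem 3.1 and Corollary 3.1], the best loss without CoT is

$$
\mathcal L^{\rm direct}=\frac{d(d+1)}{2(n+d+1)}\sim\frac{\gamma d}{2}.
$$

### 2.2 Chains with varying step sizes

Let $(\eta_i)_{i\ge0}$ be a random sequence in $[0.1,0.9]$, independent of the data. The teacher's chain is
$$w_{i+1}=w_i-\eta_iS(w_i-w^*)\quad(i<k),\qquad w_{k+1}=w^*.$$
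The training objective is

$$
\mathcal L^{\rm CoT}(V,W)=\frac12\sum_{i=0}^k\mathbb E\,|f(Z_i)-(0,0,w_{i+1},1)|^2 .
$$

With $p_i=\prod_{j<i}(1-\eta_j)$, define

$$
h=\sum_{i\ge0}\mathbb Ep_i^2,\qquad \ell=\sum_{i\ge0}\mathbb Ep_i,\qquad
\alpha=\frac1h\sum_{i\ge0}\mathbb E\eta_ip_i^2,\qquad \beta=\ell-\frac1\alpha .
$$

The student will learn the step size $\alpha$. The constant $\beta$ compares the teacher's total lag behind the answer, $\ell$, with the lag $1/\alpha$ of GD at that step size.

Our main case is a **mixture**: $\eta_i=\eta$ for all $i$, where $\eta$ is random and not almost surely constant. Then $\mathbb E\frac{\alpha-\eta}{\eta(2-\eta)}=0$, and therefore

$$
\alpha\beta=\mathbb E\frac{\alpha-\eta}{\eta}=\mathbb E\frac{(\eta-\alpha)^2}{\eta(2-\eta)}>0. \tag{1}
$$

## 3 Global Minimizers over Mixed Chains

In this section the teacher is a mixture and every entry of $V,W$ is free. The transformer may therefore read earlier thoughts, which reveal the teacher's speed.

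### 3.1 The optimal transformer reads its chain

Put $\rho=1-\eta$ and define

$$
\phi(\rho)=\frac{\rho}{1-\rho^2},\qquad
\xi(\rho)=\frac{\rho^2(2+2\rho^2+\rho^3)}{(1+\rho+\rho^2)(1-\rho^4)},\qquad z=\frac{1-\alpha}{2-\alpha},
$$

$$
\chi=\frac1{\alpha\operatorname{Var}\phi}\left(\mathbb E\frac{(\alpha-\eta)\,\xi}{1-\rho^2}-\alpha\beta\,\mathbb E\phi\right).
$$

**Theorem 3.1 (Global minimizers).** *The loss $\mathcal L^{\rm CoT}$ attains its minimum. All global minimizers generate by the same rule,*

$$
\hat w_{t+1}=\hat w_t+\hat\alpha S(w^*-\hat w_t)+\frac1k\left[\hat\theta_1Sw^*+\frac{\hat\theta_2}{k}\sum_{j\le t}\hat w_j+\hat\theta_3\sum_{j\le t}\Big(1-\frac{\hat w_j^\top\hat w_t}{d}\Big)\hat w_j\right], \tag{2}
$$

*where $\hat\alpha\to\alpha$ and $(\hat\theta_1,\hat\theta_2,\hat\theta_3)\to\alpha\,(\chi\mathbb E\phi-4\beta,\ 6\beta,\ -\chi)$.*

Rule (2) is the best fit among transformers whose matrix blocks are scalar and whose vector blocks vanish. Symmetry alone does not make it optimal, because the class of one-head transformers is not convex. We show that breaking the symmetry can reduce the loss only through four products of blocks. Each product costs more than it gains (Appendices B.2 and B.3).

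### 3.2 Its error decays only polynomially

Define

$$
e(x)=\beta\,\frac{6x-3\chi x^2-4+z\chi}{(1-\chi x)^2}.
$$

**Theorem 3.2 (Error curve).** *Fix $x>0$ with $0<\alpha(1-\chi x)<2$, and let $t/k\to x$. With probability $1-o(1)$ over the test prompt, every global minimizer satisfies*

$$
\hat w_t=\Big(1+\frac{e(x)}k\Big)w^*+o\Big(\frac{|w^*|}{k}\Big).
$$

*Hence $\mathcal L^{\rm Eval}_t\ge(e(x)^2-o(1))\,d/(2k^2)$. The function $e$ has at most one zero in this range.*

### 3.3 Longer inference explodes

On a teacher's chain, the last sum in (2) converges to about $\phi(\rho)w^*$ and serves as a measurement of speed. At inference the same sum also accumulates the student's own error. When $\chi>0$, this feedback overcomes the contraction of GD after $k/\chi$ steps.

**Theorem 3.3 (Divergence).** *Suppose that*

$$
0<\chi<\frac2{3-z}. \tag{3}
$$

*Then $e(1)>0$, so in the original scaling every global minimizer has $\mathcal L^{\rm Eval}_{k+1}=\Omega(\log^3d)\,\mathcal L^{\rm direct}$. Moreover, for each fixed $x>1/\chi$, with probability $1-o(1)$,*

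$$
|\hat w_t|\ge\exp\big(k\,2^{\,t-xk}\big)\,|w^*|\qquad\text{for all }t\ge xk .
$$

*Condition (3) holds for every mixture whose support has diameter below an absolute constant. As the support shrinks to a point, $\chi$ tends to a positive limit.*

For step sizes concentrated near $0.4$, the value in the experiments of [1], the threshold $1/\chi$ tends to about $1.58$. Wide mixtures can satisfy (3) too. For $\eta$ uniform on $\{0.2,0.8\}$,

$$
\alpha=\tfrac4{11},\qquad\beta=\tfrac38,\qquad e(1)\approx1.04,\qquad 1/\chi\approx1.83 .
$$

## 4 Gradient Dynamics over Mixed Chains

The initialization of [1] keeps attention to earlier thoughts at zero. This prevents the explosion, but an error of order $1/k$ remains.

### 4.1 Main results

We allow any schedule from Section 2.2. We also multiply the last term of $\mathcal L^{\rm CoT}$ by a weight $m\in[1,1.05^k]$. The original objective has $m=1$.

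**Assumption 4.1 (Initialization of [1]).** The blocks $V_{31}(0)$ and $W_{13}(0)$ are symmetric and commute. For a constant $\sigma>0$, they satisfy $V_{31}(0)\preceq-\sigma I$ and $\sigma I\preceq W_{13}(0)\preceq I/2$. The entry $W_{24}$ is fixed at $-1$, and all other blocks start at zero.

**Theorem 4.1 (Limit of gradient flow).** *Under Assumption 4.1, gradient flow converges to a transformer that generates by*

$$
\hat w_{t+1}=\hat w_t-\hat\alpha S(\hat w_t-\hat s\,w^*),\qquad \hat\alpha=\alpha+o(1),\qquad \hat s=1-\frac{\beta+o(1)}{k+m}.
$$

*For every polylogarithmic $t\ge k$,*

$$
\mathcal L^{\rm Eval}_t=\frac{(\beta^2+o(1))\,d}{2(k+m)^2}.
$$

**Corollary 4.1.** *In the setting of Theorem 4.1:*

1. *If $m=1$ and the teacher is a mixture, then $\mathcal L^{\rm Eval}_{k+1}/\mathcal L^{\rm direct}\sim\beta^2/(\gamma k^2)$. This is $\Theta(\log^3d)$ in the original scaling.*
2. *The same holds for a single teacher with a deterministic, monotone, non-constant schedule.*
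3. *If $m=1$ and the $\eta_i$ are i.i.d., then $\mathcal L^{\rm Eval}_{k+1}=O(d\cdot0.91^{2k})$.*
4. *If $m=1.05^k$, then $\mathcal L^{\rm Eval}_{k+1}=O(d\cdot1.05^{-2k})$ for every schedule.*

Items 1 and 3 can use the same distribution of step sizes. The harm comes from the persistence of the step size along a chain.

### 4.2 Proof ideas

As in [1], we first follow the eigenvalues and then use local curvature.

**Stage 1: an invariant region.** The eigenvalues stay in an explicit box. Every critical point in this box has $W_{13}=I+O(1/(k+m))$.

**Stage 2: the unique limit.** The loss is strictly convex near these points, so there is only one. It is the least-squares fit of the teacher's increments by $S(w^*-w_i)$ and $Sw^*$.

Along a teacher's chain, the true increments sum to $w^*$. The increments $\alpha S(w^*-w_i)$ sum to about $(1+\alpha\beta)w^*$ on average. Least squares spreads the correction over the total weight $k+m$, which moves the fixed point.

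## 5 Conclusion

The exponential benefit of CoT in this model depends on how the teachers' steps are distributed, even when every chain is correct. Mixing speeds gives polynomial accuracy, and the best next-token predictor can become unstable shortly beyond its training length. It remains open which small enlargement of the architecture learns every mixture under the unmodified objective.

## A Discussion and limitations

**Asymptotics.** The results concern population loss and one linear head, and we report no experiments. The mixture is fixed before $d\to\infty$. By (1), $\beta$ is of order $\operatorname{Var}\eta$, so narrow mixtures need larger $k$ and $n/d$ before the effects appear. If $k\gg\sqrt{n/d}$, the gradient-flow solution again beats direct prediction, but only polynomially in $k$.

**Optimization.** We give no convergence rate in Theorem 4.1. We also do not claim that unrestricted training reaches the minimizers of Theorem 3.1. They use large weights to offset the factor $1/n$ in attention, so regularization could change them.

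## B Proofs of theorems in Section 3

In the appendices, $w=w^*$. The symbol $C$ denotes a constant and $\Lambda$ a polylogarithmic bound in $d$. Both may change between lines. We write $M^\circ$ for the traceless part of $M$ and $\|\cdot\|_q$ for the $L^q$ norm. Put

$$
s_i=1-\rho^i,\qquad T_i=\sum_{j\le i}s_j,\qquad T_i'=\sum_{j\le i}s_j^2 .
$$

For sequences of random vectors, let $\langle F,G\rangle=\sum_{i=0}^k\mathbb EF_i^\top G_i$, with norm $\|F\|$. The target sequence is $\Delta_i=w_{i+1}-w_i$.

Write the third block row of $V$ as $(A,a,nU,nv)$. Write the last two block columns of $W$ as

$$
\begin{bmatrix}K&b_1\\ b_2^\top&\tau\\ Q&r_1\\ r_2^\top&\omega\end{bmatrix}.
$$

The increment that the transformer adds to $w_i$ is then

$$
F_i=(A+aw^\top)S\big(Kw_i+b_1+(\tau+b_2^\top w_i)w\big)+\sum_{j\le i}(Uw_j+v)\big(w_j^\top Qw_i+r_1^\top w_j+r_2^\top w_i+\omega\big). \tag{4}
$$

Thus $\mathcal L^{\rm CoT}$ is $\frac12\|F-\Delta\|^2$ plus nonnegative terms from the other rows of $V$.

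### B.1 The best symmetric fit

Define vector and scalar features by

$$
(\Phi^0_i,\dots,\Phi^3_i)=\Big(Sw_i,\ Sw,\ \sum_{j\le i}w_j,\ \frac1d\sum_{j\le i}w_jw_j^\top w_i\Big),
$$

$$
(\varphi^0_i,\dots,\varphi^3_i)=\Big(\frac{w^\top Sw_i}d,\ \frac{w^\top Sw}d,\ i+1,\ \frac1d\sum_{j\le i}w_j^\top w_i\Big).
$$

Let $F^*=\sum_l\lambda_l\Phi^l$ be the orthogonal projection of $\Delta$ on the span of the $\Phi^l$, and let $R=\Delta-F^*$. A transformer with $A=U=I$ realizes $F^*$ and has loss $\frac12\|R\|^2$.

**Lemma B.1.** *The fit $F^*$ is the increment in (2), with the stated limits. In particular,*

$$
\lambda_1\to\alpha,\qquad k\lambda_3\to\alpha\chi,\qquad k^2(\lambda_2+\lambda_3)\to6\alpha\beta>0. \tag{5}
$$

*Also $R_i=\varrho_i(\eta)w+\widetilde R_i$, where $\sum_i\sup_\eta|\varrho_i|\le C$ and $\sum_i\|\widetilde R_i\|_2\le C\sqrt{\gamma d}$.*

*Proof.* Use the basis $\Psi^0=\Phi^1-\Phi^0$, $\Psi^1=\Phi^1$, $\Psi^2=\Phi^2/k$, $\Psi^3=\Phi^2-\Phi^3$. With errors measured in $L^2$ and divided by $\sqrt d$, Lemma D.1 gives

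$$
\Psi^0_i=\rho^iw+O(\sqrt\gamma\,0.91^i),\qquad
(\Psi^1_i,\Psi^2_i,\Psi^3_i)=(1,\ T_i/k,\ \psi_i)\,w+O(\sqrt\gamma), \tag{6}
$$

where $\psi_i=\sum_{j\le i}(1-s_is_j)s_j$. For the last expansion, use $0\le1-s_is_j\le2\rho^j$ and
$$\|w_j^\top w_i/d-s_is_j\|_4\le C(d^{-1/2}+\sqrt\gamma\,0.91^j)\qquad(j\le i).$$

Summing geometric series gives $\psi_i=\phi+O(0.91^i)$ and

$$
\sum_{i\ge0}\rho^i\psi_i=\sum_{j\ge0}\rho^{2j}\Big(\frac{s_j}{1-\rho}+\frac{s_j^2}{1-\rho^2}\Big)=\frac{\xi}{1-\rho^2}.
$$

We have $\Delta_i=\eta\Psi_i^0$ for $i<k$, and $\|\Delta_k\|_2\le C\,0.91^k\sqrt d$. Write $F^*=\hat\alpha\Psi^0+k^{-1}\sum_{l\ge1}\hat\theta_l\Psi^l$ and divide the normal equations by $d$.

The coefficient matrix converges to a block triangular matrix. Its diagonal blocks are $h$ and the Gram matrix of $(1,u,\phi)$, where $u$ is uniform on $[0,1]$ and independent of $\eta$. It is invertible because $\operatorname{Var}\phi>0$.

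The first limiting equation gives $\hat\alpha\to\alpha$. With $g=\theta_1+\theta_2u+\theta_3\phi$, the others are

$$
\mathbb Eg=-\alpha\beta,\qquad \mathbb E[ug]=0,\qquad \mathbb E[\phi g]=\mathbb E\frac{(\eta-\alpha)\xi}{1-\rho^2}.
$$

Their solution is the limit in Theorem 3.1. The decomposition of $R$ follows from (6). ∎

**Lemma B.2.** *For all matrices $N_l$ and vectors $n_l$ with a common number of rows,*

$$
\sum_l(\|N_l\|_F+|n_l|)\le C\Big\|\sum_lN_l\Phi^l+\sum_ln_l\varphi^l\Big\|.
$$

*Proof.* The two sums are orthogonal, being odd and even in $w$. By rotation invariance, $\mathbb E\Phi_i^l\Phi_i^{l'\top}$ is a multiple of $I$. It therefore suffices to bound two $4\times4$ Gram matrices from below.

Keep only the steps $i\le5$. There the vector features are $(s_i,1,T_i,s_iT_i')w+o(\sqrt d)$ in $L^2$, and the scalar features are $(s_i,1,i+1,s_iT_i)+o(1)$. Apply Lemma D.3. ∎

### B.2 The gain and cost of breaking symmetry

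For any $F$ of the form (4), put $D=F-F^*$ and $\mathcal E=\|D\|$. Then

$$
\tfrac12\|F-\Delta\|^2-\tfrac12\|R\|^2=\tfrac12\mathcal E^2-\langle R,F\rangle. \tag{7}
$$

**Lemma B.3 (Gain).**

$$
|\langle R,F\rangle|\le C\gamma\|A^\circ\|_F\|K^\circ\|_F+C\sqrt\gamma\,d\,|a||b_2|+\Lambda\big(\|U^\circ\|_F\|Q^\circ\|_F+|v||r_2|\big).
$$

*Proof.* The residual $R$ is odd in $w$, so the even terms of (4) contribute nothing. For every rotation-equivariant sequence $Y$,
$$\langle R,MY\rangle=\frac{\operatorname{tr}M}{d}\langle R,Y\rangle .$$
Hence all terms $M\Phi^l$ contribute nothing. An invariant linear functional also vanishes on $K^\circ$ and on $Q^\circ$. Four terms remain.

*The term $A^\circ SK^\circ w_i$.* Averaging over simultaneous rotations of $A^\circ$ and $K^\circ$ does not change its contribution. It replaces $A^\circ SK^\circ$ by $c_1S+c_2\operatorname{tr}(S)I$. Taking the trace at $S=I$, and taking the trace of this map on symmetric matrices, gives

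$$
c_1d+c_2d^2=\operatorname{tr}(A^\circ K^\circ),\qquad
c_1\tfrac{d(d+1)}2+c_2d=\tfrac12\operatorname{tr}(A^\circ K^{\circ\top}).
$$

So $|c_2|\le C\|A^\circ\|_F\|K^\circ\|_F/d^2$. Since $R\perp\Phi^0$, the contribution is $-c_2d\,\langle R,S^\circ w_i\rangle$. Now $\|S^\circ w_i\|_2\le C\sqrt{\gamma d}$, and

$$
\mathbb E[w^\top S^\circ w_i\mid\eta]=\mathbb E\big[\operatorname{tr}\big(S^\circ(\rho^iI-(I-\eta S)^i)\big)\mid\eta\big]=O(\gamma d).
$$

Lemma B.1 gives $|\langle R,S^\circ w_i\rangle|\le C\gamma d$.

*The term $ab_2^\top(w^\top Sw)w_i$.* Its contribution is $a^\top b_2\,\langle R,(\frac{w^\top Sw}dI-S)w_i\rangle$. The inner product is $O(\sqrt\gamma\,d)$, because $\sum_i\|R_i\|_2\le C\sqrt d$.

*The term $\sum_jU^\circ w_jw_j^\top Q^\circ w_i$.* Apply Cauchy–Schwarz and Lemma D.2 to each product $(R_i^\top U^\circ w_j)(w_j^\top Q^\circ w_i)$.

*The term $(i+1)vr_2^\top w_i$.* Use $|\langle R,(i+1)w_i\rangle|\le Ckd$. ∎

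**Lemma B.4 (Cost).** *Let $\Pi$ project orthogonally onto $\{a,v\}^\perp$. Then*

1. $\|\tau A+ab_1^\top-\lambda_1I\|_F+\sqrt d\,|\tau||a|\le C\mathcal E$;
2. $\|A\|_F(\|K^\circ\|_F+|b_1|)\le C\sqrt n\,\mathcal E$;
3. $\|\Pi A\|_F|b_2|+\|\Pi U\|_F(|r_1|+|r_2|)\le C\mathcal E$;
4. $\|\Pi U\|_F\|Q^\circ\|_F\le C\mathcal E/\sqrt\gamma$.

*Proof.* **Item 1.** Since $w_0=0$,

$$
D_0=(\tau A+ab_1^\top-\lambda_1I)Sw+\tau a\,w^\top Sw+ASb_1+\omega v .
$$

Take its first and second Hermite components in $w$, and use $\mathbb ES^2\succeq I$.

**Item 2.** We use the following Wishart property [13, Theorem 3.2.10]. If $H$ is standard Wishart and $u$ is a fixed unit vector, then $H-Huu^\top H/(u^\top Hu)$ is independent of $Hu$. It is standard Wishart on $u^\perp$ with one fewer degree of freedom.

Apply this along $w$, and then along the component of $Sw$ orthogonal to $w$. Conditionally on $\eta,w,Sw,S^2w$, the matrix $S$ is a fixed matrix plus $S'$, where $nS'$ is Wishart with $n-2$ degrees of freedom on $\{w,Sw\}^\perp$. Let $P$ project onto this subspace.

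Since $w_1=\eta Sw$, the vector $D_1$ depends on $S'$ only through $AS'g$, where $g=K^\circ w_1+b_1$. Its conditional variance is $\frac{n-2}{n^2}(\|AP\|_F^2|Pg|^2+|APg|^2)$. Hence

$$
\mathcal E^2\ge\frac{n-2}{n^2}\,\mathbb E\big[\|AP\|_F^2|Pg|^2\big].
$$

Put $B=\|K^\circ\|_F^2+|b_1|^2$. Then $\mathbb E|g|^2\ge B/100$. Lemma D.2 gives
$$\mathbb E|g|^4\le CB^2,\qquad \mathbb E|(I-P)g|^2\le CB/d,\qquad \mathbb E\|A(I-P)\|_F^4\le C\|A\|_F^4/d^2.$$
So $\mathbb E[\|AP\|_F^2|Pg|^2]\ge\|A\|_F^2B/C$, as required.

For the next two items, condition on $\eta$ and on $S$ in the event $\mathcal G$ of Lemma D.1. We use the polynomial norm $[\cdot]$ of Appendix D.2.

**Item 3.** Put $f_1=(b_2^\top w)\Pi Aw$, $f_2=(r_1^\top w)\Pi Uw$ and $f_3=(r_2^\top w)\Pi Uw$. For $i\le5$, the quadratic part of $\Pi D_i$ is

$$
s_if_1+T_i'f_2+s_iT_if_3,
$$

up to an error of norm $C\sqrt\gamma\sum_l[f_l]$. Lemma D.3 gives $\sum_l[f_l]\le C\mathcal E$. The claim follows from (14).

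**Item 4.** Write $Q=qI+Q_s+Q_a$, where $Q_s$ is symmetric and traceless and $Q_a$ is antisymmetric. Put $M=q\Pi U-\lambda_3\Pi/d$. The change of variable $\zeta=w_1=\eta Sw$ changes polynomial norms by bounded factors.

The cubic part of $\Pi D_1$ is

$$
|\zeta|^2M\zeta+(\zeta^\top Q_s\zeta)\Pi U\zeta .
$$

The first summand has norm $\sqrt{2d+4}\,\|M\|_F$. The second has norm at least $\|Q_s\|_F\|\Pi U\|_F$. Their inner product is $4\operatorname{tr}(M^\top\Pi UQ_s)$, so their cosine is $O(d^{-1/2})$. Consequently,

$$
\sqrt d\,\|M\|_F+\|\Pi U\|_F\|Q_s\|_F\le C\mathcal E .
$$

The terms containing $M$ or $Q_s$ in the cubic part of $\Pi D_2$ therefore have norm at most $C\mathcal E$. Since $w_2=2\zeta-\eta S\zeta$, the remaining term is

$$
-\tfrac\eta2\,\big(\zeta^\top(Q_aS-SQ_a)\zeta\big)\,\Pi U\zeta .
$$

Gaussian fourth moments give $\mathbb E\|Q_aS-SQ_a\|_F^2=\frac{2(d+2)}n\|Q_a\|_F^2$. The complement of $\mathcal G$ contributes an exponentially small fraction of this. By (14), $\sqrt\gamma\,\|\Pi U\|_F\|Q_a\|_F\le C\mathcal E$. ∎

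### B.3 Proof of Theorem 3.1

Take any $(V,W)$ with loss at most $\frac12\|R\|^2$. By (7), $\frac12\mathcal E^2\le\langle R,F\rangle$. We will show that $\mathcal E=0$, which also proves that the minimum is attained.

**Step 1: $\mathcal E\le\Lambda$.** The sequence $F'=\Pi F$ has the form (4) with $a=v=0$. Let $\mathcal E'=\|F'-F^*\|$. By isotropy, $\|(I-\Pi)\Delta\|\le C$, so $\|F'-\Delta\|^2\le\|R\|^2+C$. Lemmas B.3 and B.4, applied to $F'$, give

$$
\mathcal E'^2\le C+C\gamma\sqrt n\,\mathcal E'+\Lambda\mathcal E' .
$$

Thus $\mathcal E'=o(\sqrt d)$. Item 1 now gives $|\tau|\|\Pi A\|_F\ge\sqrt d/C$. Items 1 and 2 together imply
$$\|(\Pi A)^\circ\|_F\|K^\circ\|_F\le C\mathcal E'^2/\sqrt\gamma .$$
So $|\langle R,F'\rangle|\le C\sqrt\gamma\,\mathcal E'^2+\Lambda\mathcal E'$, and (7) gives $\mathcal E'\le\Lambda$.

It follows that $\|F'-\Delta\|^2\ge\|R\|^2-\Lambda$. Comparing with $\|F-\Delta\|\le\|R\|$ gives $\|(I-\Pi)(F-\Delta)\|\le\Lambda$. Hence $\mathcal E\le\Lambda$.

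**Step 2: the blocks that read the examples.** Step 1 showed that $\tau\ne0$. Rescale $(A,a)$ and $(K,b_1,b_2,\tau)$ inversely so that $\tau=1$. Then $\|\Pi A\|_F\ge\sqrt d/C$, and Lemma B.4 gives

$$
|a|+|b_2|\le\frac{C\mathcal E}{\sqrt d},\qquad \|K^\circ\|_F+|b_1|\le\frac{C\mathcal E}{\sqrt\gamma},\qquad \|A-\lambda_1I\|_F\le C\mathcal E. \tag{8}
$$

**Step 3: the blocks that read the chain.** Put $\kappa=\operatorname{tr}K/d$, $\bar q=\operatorname{tr}Q$ and $\nu=\|Q^\circ\|_F+|r_1|+|r_2|$. Expanding (4),

$$
\begin{aligned}
D={}&(\kappa A-\lambda_0I)\Phi^0+(A-\lambda_1I)\Phi^1+(\omega U-\lambda_2I)\Phi^2+(\bar qU-\lambda_3I)\Phi^3\\
&+d\,a(\kappa\varphi^0+\varphi^1)+v(\omega\varphi^2+\bar q\varphi^3)+Y,
\end{aligned}
$$

where $Y$ collects the terms containing $K^\circ,b_1,b_2,Q^\circ,r_1$ or $r_2$. By (8), Lemma D.2, and items 3 and 4,

$$
\|Y\|\le\Lambda\mathcal E+\Lambda(\|U\|_F+|v|)\nu,\qquad \|\Pi Y\|\le\Lambda\mathcal E .
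$$

Lemma B.2, applied to $\Pi(D-Y)$, gives

$$
\|(\omega+\bar q)\Pi U-(\lambda_2+\lambda_3)\Pi\|_F\le\Lambda .
$$

By (5), $\omega+\bar q\ne0$. Rescale the chain blocks so that $\omega+\bar q=1$. Then $\|\Pi U\|_F\ge\sqrt d/\Lambda$, so items 3 and 4 give

$$
\nu\le\Lambda\mathcal E/\sqrt d. \tag{9}
$$

Put $B=\|U-(\lambda_2+\lambda_3)I\|_F+|v|$. Lemma B.2, applied to $D-Y$, gives $B\le\Lambda\mathcal E+\Lambda(\sqrt d+B)\mathcal E/\sqrt d$. Since $\mathcal E\le\Lambda$, this implies

$$
\|U^\circ\|_F+|v|\le B\le\Lambda\mathcal E. \tag{10}
$$

**Step 4: conclusion.** Substituting (8)–(10) into Lemma B.3 yields

$$
\tfrac12\mathcal E^2\le\big(C\sqrt\gamma+\Lambda/\sqrt d\big)\mathcal E^2 .
$$

Hence $\mathcal E=0$. By (8)–(10), the blocks $A,K,U,Q$ are scalar and the six vector blocks vanish.

Each remaining row of $V$ must output zero on the training chains. Since $\tau\ne0$ and $\omega+\bar q\ne0$, Lemma B.2 forces that row to be zero. Generated tokens therefore have the form $(0,0,\hat w_t,1)$, and the first two block columns of $W$ are never used. Lemma B.1 now gives (2). ∎

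### B.4 Proof of Theorem 3.2

Divide $w$ and all $\hat w_t$ by $\sqrt d$. We work on the event $\mathcal G\cap\{||w|^2-1|\le d^{-1/3}\}$, which has probability $1-o(1)$. Put

$$
\bar w_t=w-(I-\hat\alpha S)^tw,\qquad y_t=k(\hat w_t-\bar w_t).
$$

Then $\bar w_t=(1-(1-\alpha)^t)w+o(1)\,0.91^t$. Suppose that $|y_j|\le B$ for all $j\le t$, where $B$ is a constant chosen below. Expansion gives

$$
\sum_{j\le t}(1-\hat w_j^\top\hat w_t)\hat w_j=\Big[\phi(1-\alpha)-\frac1k\sum_{j\le t}w^\top(y_j+y_t)+O(0.91^t)\Big]w+o(1).
$$

The constant in $O(0.91^t)$ does not depend on $B$.

We have $\mathbb E\phi=(1-\alpha)h$ and $\ell=(2-\alpha)h$. Hence $\mathbb E\phi-\phi(1-\alpha)=z\beta$, and (2) becomes

$$
y_{t+1}=(1-\alpha)y_t+\alpha\Big[\beta\Big(\frac{6t}k-4+z\chi\Big)+\frac\chi k\sum_{j\le t}w^\top(y_j+y_t)+O(0.91^t)\Big]w+o(1).
$$

The component of $y_t$ orthogonal to $w$ is therefore $o(1)$. For the other component, note that $e$ is the derivative of $\beta(3x^2-(4-z\chi)x)/(1-\chi x)$. Thus

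$$
(1-\chi x)e(x)-\chi\int_0^xe=\beta(6x-4+z\chi).
$$

So the difference $g_t=w^\top y_t-e(t/k)$ satisfies

$$
g_{t+1}=\big(1-\alpha(1-\chi t/k)\big)g_t+\frac{\alpha\chi}k\sum_{j\le t}g_j+O(0.91^t)+o(1).
$$

In the stated range, the first coefficient has absolute value bounded away from $1$. Unrolling gives, for some $r<1$,

$$
|g_t|\le Cr^t+\frac Ck\sum_{j<t}|g_j|+o(1).
$$

Discrete Grönwall yields $|g_t|\le Cr^t+o(1)$, with $C$ independent of $B$. A sufficiently large $B$ closes the induction. This proves the expansion, uniformly on compact subsets of the range.

The loss bound follows by restricting the expectation to our event. Finally, the numerator of $e/\beta$ has derivative $6(1-\chi x)>0$, so it vanishes at most once. ∎

### B.5 Proof of Theorem 3.3

Under (3), we have $\chi<1$ and $e(1)=\beta(2-(3-z)\chi)/(1-\chi)^2>0$. So $e>0$ on $[1,1/\chi)$, and the comparison with $\mathcal L^{\rm direct}$ follows from Theorem 3.2.

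**An invariant cone.** Keep the normalization and event of B.4. The increments $\delta_t=\hat w_{t+1}-\hat w_t$ satisfy exactly

$$
\delta_t=J_{t-1}\delta_{t-1}+\nu_t\hat w_t, \tag{11}
$$

where

$$
J_t=I-\hat\alpha S+\lambda_3\sum_{j\le t}\hat w_j\hat w_j^\top,\qquad \nu_t=(\lambda_2+\lambda_3)+\lambda_3(|\hat w_t|^2-1).
$$

By (5), $\nu_t\ge1/(Ck^2)$ whenever $|\hat w_t|\ge1$.

Choose $1<x_0<1/\chi<x_1<x_2<x$, and then $\varepsilon>0$ with $(1-\varepsilon^2)\chi x_1>1$. Decompose vectors along $u=w/|w|$, and let $\mathcal C_\varepsilon=\{g:|g^\perp|\le\varepsilon g^\parallel\}$. Any two vectors in this cone satisfy $g^\top g'\ge(1-\varepsilon^2)g^\parallel g'^\parallel$.

By B.4, $J_k=(1-\alpha)I+\alpha\chi uu^\top+o(1)$, so $J_k$ preserves $\mathcal C_\varepsilon$. Then so does $J_t$, provided $\hat w_{k+1},\dots,\hat w_t\in\mathcal C_\varepsilon$. The same statements hold for $\mathcal C_{\varepsilon/2}$.

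For $k\le t\le t_0:=\lfloor x_0k\rfloor$, Theorem 3.2 gives

$$
\hat w_t\in\mathcal C_{\varepsilon/2},\qquad \hat w_t^\parallel\ge1,\qquad \|J_t\|\le1-1/C .
$$

Unroll (11) on this interval. The increment $\delta_{t_0}$ is a vector in $\mathcal C_{\varepsilon/2}$ with parallel component at least $1/(Ck^2)$, plus an error $O(e^{-k/C})$. Hence $\delta_{t_0}\in\mathcal C_\varepsilon$. By induction with (11), for all $t\ge t_0$ we have $\hat w_t,\delta_t\in\mathcal C_\varepsilon$ and $\hat w_t^\parallel\ge1$.

**Growth.** For $t>t_0$, equation (11) now gives

$$
\delta_t^\parallel\ge\big(1-\alpha+(1-\varepsilon^2)\alpha\chi\,t/k\big)(1-o(1))\,\delta_{t-1}^\parallel+\nu_t\hat w_t^\parallel .
$$

Between $x_1k$ and $x_2k$, the multiplier exceeds $1$ by a constant. Thus $\hat w_t^\parallel\ge e^{k/C}$ at $t=\lceil x_2k\rceil$. From then on, the last term alone gives $\hat w_{t+1}^\parallel\ge(\hat w_t^\parallel)^2$. This proves the divergence bound.

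**Narrow mixtures.** Let the support have diameter $\delta$, and put $r=1-\alpha$. Recall that $\mathbb E\frac{\rho-r}{1-\rho^2}=0$. By (1) and the mean value theorem,

$$
\mathbb E\frac{(\rho-r)\xi}{1-\rho^2}=(\xi'(r)+O(\delta))\,\alpha\beta,\qquad
\operatorname{Var}\phi=(\phi'(r)^2+O(\delta))\operatorname{Var}\rho,
$$

$$
\alpha\beta=\min_c\mathbb E\frac{(\rho-c)^2}{1-\rho^2}=(1+O(\delta))\frac{\operatorname{Var}\rho}{1-r^2}.
$$

The implied constants are absolute. Hence $\chi=\chi_0(r)+O(\delta)$, where

$$
\chi_0(r)=\frac{\xi'(r)-\phi(r)}{(1-r)(1-r^2)\phi'(r)^2}=\frac{(1+r)\,\mathcal P(r)}{(1+r+r^2)^2(1+r^2)^4},
$$

$$
\mathcal P(r)=3r+4r^3+7r^4+9r^5+9r^6+11r^7+5r^8+8r^9+3r^{10}+r^{11}.
$$

In particular $\chi_0>0$. Since $3-z=(3+2r)/(1+r)$, the inequality $(3-z)\chi_0<2$ is equivalent to positivity of

$$
2-5r+8r^2+8r^3+9r^4-r^5+7r^6-11r^7+r^8-14r^9-11r^{10}-5r^{11}.
$$

On $(0,1)$, this polynomial is at least

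$$
4r^2+8r^3+8r^4+7r^6-11r^7-14r^9-11r^{10}-5r^{11}.
$$

The latter exceeds $1.9$ at $r=0.9$, and its quotient by $r^7$ is decreasing. So it is positive on $[0.1,0.9]$. By compactness, (3) holds for all sufficiently small $\delta$. ∎

## C Proofs of results in Section 4

### C.1 The reduced loss

The zero blocks in Assumption 4.1 stay zero by the parity argument of [1, Lemma C.2]. That argument uses only that the chain is linear in $w$. By rotation invariance, we may take the two remaining matrices to be diagonal initially. Invariance under sign changes keeps them diagonal.

Write $V_{31}=-\operatorname{diag}(v)$ and $W_{13}=I+B$, with $B=\operatorname{diag}(b)$. A bar denotes the average over coordinates. Put

$$
N=k+m,\qquad P_i=\prod_{j<i}(I-\eta_jS),\qquad M_i=I-P_i.
$$

Then $\Delta_i=D_iw$, where $D_i=\eta_iSP_i$ for $i<k$ and $D_k=P_k$. Let $\sum'$ be the sum over $0\le i\le k$ with weight $m$ on the last term. Up to a constant, the loss is $\sum_j(\frac12v_j^2H_j-v_jE_j)$, where

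$$
H_j={\sum}'\mathbb E[S(P_i-BM_i)(P_i-M_iB)S]_{jj},\qquad E_j={\sum}'\mathbb E[S(P_i-BM_i)D_i]_{jj}.
$$

**Lemma C.1.** *There are bounded scalars $g_0,\dots,g_4$ such that*

$$
H_j=N\big((1+\tfrac1n)b_j^2+\gamma\overline{b^2}\big)+g_2b_j^2-2g_1b_j+g_0+\mathrm{rem}_j,\qquad E_j=g_3-g_4b_j+\mathrm{rem}'_j .
$$

*The remainders are linear combinations of $1,b_j,\bar b,b_j^2,b_j\bar b,\bar b^2,\overline{b^2}$ with coefficients $O(\gamma)$. Moreover,*
$$g_0\to h\ge1,\qquad g_3\to\alpha h\in(\tfrac12,1),\qquad g_4\to1-\alpha h.$$

*Proof.* Let $G_0,\dots,G_4$ be the weighted sums of $P_i^2$, $M_iP_i$, $M_i^2-I$, $P_iD_i$ and $M_iD_i$, averaged over the step sizes. Write $\mathbb EG_l=g_lI$. Lemma D.1 and $m\,0.91^k\to0$ give the stated limits and $\|G_l-g_lI\|_q=O(\sqrt\gamma)$. The bounds on $\alpha h$ follow from
$$\alpha h=\tfrac12+\tfrac12\sum_i\mathbb E(p_i-p_{i+1})^2 .$$

The term proportional to $N$ comes from $\mathbb E[SB^2S]=(1+\frac1n)B^2+\frac{\operatorname{tr}B^2}nI$. In every other product, center each factor $S$ and $G_l$. Terms with exactly one centered factor have mean zero. Terms with at least two are $O(\gamma)$ on $\{\|b\|_\infty\le1\}$.

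Permutation symmetry gives the form of the remainders. To bound the coefficients, evaluate each homogeneous part at the $j$-th coordinate vector, the all-ones vector, their difference, and a balanced sign vector. ∎

Put $y_j=(1+\frac1n)v_j^2+\gamma\overline{v^2}$. For $\|b\|_\infty\le1$ and positive $v$, the flow is

$$
\dot v_j=E_j-v_jH_j,\qquad \dot b_j=-Ny_jb_j-g_4v_j+O(y_j)+O(\sqrt{\gamma y_j}). \tag{12}
$$

Since $\lim g_4<1/2$,

$$
|\dot b_j+Ny_jb_j|\le\Big(C+\frac1{2v_j}\Big)y_j. \tag{13}
$$

### C.2 Proof of Theorem 4.1

**Stage 1.** Let $v_{\max}=\max(2,\|V_{31}(0)\|)$. The initial point lies in the box

$$
\frac3{4N}\le v_j\le v_{\max},\qquad-1\le b_j\le\frac13 .
$$

On this box, Lemma C.1 gives $\frac{1-b_j}2-o(1)\le E_j\le1+o(1)$ and $H_j\ge1-o(1)$. The flow points inward on each face:

- At $v_j=3/(4N)$, we have $\dot v_j\ge\frac{1-b_j}2-\frac34b_j^2-o(1)\ge\frac14-o(1)$.
- At $v_j=v_{\max}$, we have $\dot v_j<0$.
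- At $b_j=-1$, inequality (13) gives $\dot b_j\ge(N/3-C)y_j>0$.
- At $b_j=1/3$, equation (12) gives $\dot b_j<0$, because $g_4>0$ and $N\sqrt{y_j}\ge3/4$.

Take a critical point in the box, and choose $j$ maximizing $|b_j|$. Then $H_j\le(1+o(1))Nb_j^2+C$. Also $|b_j|\le(1-b_j)/2\le(1+o(1))E_j$. Using (13) and $v_j=E_j/H_j$,

$$
N|b_j|\le C+\frac{H_j}{2E_j}\le C+\big(\tfrac12+o(1)\big)N|b_j| .
$$

Thus $\|b\|_\infty\le C/N$, and every $v_j$ equals $\alpha+o(1)$.

**Stage 2.** Consider the convex set where $\|b\|_\infty\le C/N$ and $v\in[0.05,1]^d$. There Lemma C.1 gives

$$
\nabla^2_{vv}\mathcal L\succeq I/2,\qquad \nabla^2_{bb}\mathcal L\succeq(N/C)I,\qquad \|\nabla^2_{vb}\mathcal L\|\le C.
$$

For the last bound, the diagonal entries are $O(1)$ and the others are $O(1/d)$. The loss is therefore strictly convex on this set, so the box has at most one critical point. A bounded gradient flow approaches its critical set. Hence the flow converges to this point, which is scalar by permutation symmetry.

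At a scalar point, the increment is $\hat\alpha S(w-w_i)+\hat\delta Sw$, with $\hat\alpha=v(1+b)$ and $\hat\delta=-vb$. This change of variables has Jacobian $-v\ne0$. So $(\hat\alpha,\hat\delta)$ solves the normal equations

$$
(h+o(1))\hat\alpha+(\ell+o(1))\hat\delta=\alpha h+o(1),\qquad
(\ell+o(1))\hat\alpha+(1+o(1))N\hat\delta=1+o(1).
$$

Therefore $\hat\alpha\to\alpha$ and $N\hat\delta\to-\alpha\beta$. Put $\hat s=1+\hat\delta/\hat\alpha$. Then

$$
\hat w_t-w=(\hat s-1)w-\hat s(I-\hat\alpha S)^tw .
$$

By Lemma D.1, the last term has $L^2$ norm $O(0.91^k\sqrt d)=o(\sqrt d/N)$. This proves the loss formula. ∎

### C.3 Proof of Corollary 4.1

Items 1 and 4 follow from Theorem 4.1 and (1).

For item 2, the identity $\sum_i\eta_ip_i=1$ gives

$$
\alpha h\beta=\tfrac12\sum_{i,j}p_ip_j(\eta_i-\eta_j)(p_i-p_j).
$$

The $p_i$ are strictly decreasing. For a monotone non-constant schedule, all nonzero terms have the same sign and at least one is nonzero. Hence $\beta\ne0$.

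For item 3, we have $\alpha=\mathbb E\eta_0$, and $\eta_i$ is independent of $(S,w,w_i)$. So $\Delta_i-\alpha S(w-w_i)$ is orthogonal to both features for $i<k$. The normalized equations for $(\hat\alpha-\alpha,\hat\delta)$ thus have right side $O(0.91^k)$. This gives $\hat s-1=O(0.91^k)$. ∎

## D Supplementary lemmas

### D.1 Concentration

**Lemma D.1.** *The event $\mathcal G=\{\|S-I\|\le C\sqrt\gamma\}$ has probability at least $1-2e^{-d}$. Let $P_i=\prod_{j<i}(I-\eta_jS)$, with fixed step sizes in $[0.095,0.905]$. For fixed $q$ and polylogarithmic $i$, the operator norms satisfy*

$$
\|S-I\|_q\le C\sqrt\gamma,\qquad\|P_i\|_q\le C\,0.91^i,\qquad\|P_i-p_iI\|_q\le C\sqrt\gamma\,0.91^i .
$$

*Proof.* By [12, Theorem 4.6.1], $\|S-I\|\le\max(\delta,\delta^2)$ with probability at least $1-2e^{-s^2}$, where $\delta=C(\sqrt\gamma+s/\sqrt n)$. This gives the claims about $S$.

When $\|S-I\|\le0.01$, each factor of $P_i$ has norm at most $0.906$. Telescoping gives $\|P_i-p_iI\|\le i\,0.906^{i-1}\|S-I\|$. The complementary event has probability at most $2e^{-n/C}$. By Cauchy–Schwarz, it contributes at most $C^{i+1}e^{-n/C}$, which is negligible. ∎

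**Lemma D.2.** *If the joint law of $(Y,Y')$ is rotation invariant, then for fixed $q$,*

$$
\|MY\|_q\le\frac{C\|M\|_F}{\sqrt d}\|Y\|_q,\qquad
\|Y^\top M^\circ Y'\|_q\le\frac{C\|M^\circ\|_F}{d}\big\||Y||Y'|\big\|_q .
$$

*Proof.* Condition on the Gram matrix of $Y,Y'$. It suffices to bound $Mu$, $u^\top M^\circ u$ and $u^\top M^\circ u'$ for a uniform orthonormal pair $(u,u')$. For the first two, write a standard Gaussian as $|g|u$ and use equivalence of moments for Gaussian polynomials. For the third, condition on $u$ and apply the first bound in $u^\perp$. ∎

### D.2 Algebraic facts

**Lemma D.3.** *Each of the families*
$$(1,s_i,T_i,s_iT_i'),\qquad(1,s_i,i+1,s_iT_i),\qquad(s_i,T_i',s_iT_i)$$
*is linearly independent on $i=0,\dots,5$. Their Gram matrices are bounded below uniformly for $\rho\in[0.1,0.9]$.*

*Proof.* All the sequences lie in the span of $1,\rho^i,i,i\rho^i,\rho^{2i},\rho^{3i}$. Within each family, every member involves a basis sequence absent from the earlier members. This span is the solution space of a linear recurrence of order six, so its elements are determined by their first six values. Uniformity follows by compactness. ∎

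**A norm on polynomials.** For a homogeneous, possibly vector-valued polynomial $f(w)=\sum_Jf_Jw^J$ of degree at most three, put $[f]^2=\sum_JJ!\,|f_J|^2$. This is the squared Gaussian $L^2$ norm of its top Hermite component. In particular, the quadratic and cubic parts of any polynomial $D$ of degree at most three have norm at most $\|D\|_2$.

Two standard properties are that $[f\circ M]\le\|M\|^{\deg f}[f]$, and that multiplication by $|w|^2$ is adjoint to the Laplacian. For scalar homogeneous $g$ with $\deg fg\le3$,

$$
[f][g]\le[fg]\le C[f][g]. \tag{14}
$$

The lower bound is Bombieri's inequality [14], applied to each coordinate of $f$. The upper bound holds because symmetrizing a tensor does not increase its Frobenius norm.
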